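# Single-timescale Convergence of Independent Q-Learning in Zero-sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent Q-learning in discounted two-player zero-sum Markov games. Each player keeps one table over its own actions, never sees the opponent's actions, and applies Watkins' update along a single trajectory. Earlier convergence proofs for such dynamics add a separate value estimate that is frozen or updated on a slower timescale. We show that this is unnecessary. If the step size is divided by the probability of the chosen action, the tables converge almost surely to the set of equilibrium Q-functions, and the action frequencies converge to the set of Nash equilibria. This holds for $\varepsilon$-greedy exploration in irreducible games, and for Boltzmann exploration at the recurrent states of every game. With inverse-gap exploration, the error after $T$ samples is $\widetilde O(1/\sqrt T)$. The usual visit-count step size cannot be used instead: with it, one of two identical $\varepsilon$-greedy learners can win 99% of the rounds of matching pennies forever.

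## 1 Introduction

The simplest approach to multi-agent reinforcement learning is to let every agent run Q-learning (Watkins and Dayan, 1992) as if it were alone. This is called *independent Q-learning* (Tan, 1993). It needs no model, no communication, and no knowledge that other agents exist. However, each agent now faces a changing environment, so the single-agent theory does not apply. We study it in discounted two-player zero-sum Markov games (Shapley, 1953).

For matrix games, Leslie and Collins (2005) prove that Boltzmann Q-learners converge in the zero-sum case when the step size is divided by the probability of the chosen action. Markov games add a difficulty. Each player bootstraps from its own table, so the games played at each state change over time and are not zero-sum.

The standard remedy is to bootstrap from a separate *critic*. The critic either moves on a slower timescale (Sayin et al., 2021; Donmez et al., 2026) or stays frozen during an inner loop (Chen et al., 2023, 2024). To our knowledge, the following question has remained open:

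*Does independent Q-learning converge in zero-sum Markov games with one table, one learning rate, and the usual target $r+\gamma\max_aQ(s',a)$?*

We show that the answer depends on how the step size is normalized.

- With the normalization of Leslie and Collins, the answer is yes, for every discount factor (Theorem 1). In irreducible games, any sufficiently exploring rule that is greedy in the limit works. With Boltzmann exploration, we need no assumption on the transitions.
- With inverse-gap exploration, the same update has error $\widetilde O(1/\sqrt T)$, which is optimal in $T$ (Theorem 2).
- With the textbook step size $1/N(s,a)$, the answer is no, even in matching pennies (Theorem 3).

The normalized learner also learns a best response to a stationary opponent, and its Boltzmann version secures the game value against any opponent (Theorem 4).

Our proofs do not track the equilibria of the changing stage games. We show that neither player underestimates its own value in the limit, and that the sum of the two estimates contracts. Together these facts determine both estimates.

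### 1.1 Related Work

Minimax-Q (Littman, 1994) converges in zero-sum Markov games, but it observes joint actions and solves a matrix game at each step. Best-response and fictitious-play dynamics (Leslie et al., 2020; Sayin et al., 2022; Baudin and Laraki, 2022) observe the opponent and use slowly updated values. For stateless games, Kaisers and Tuyls (2010) study the normalized update under the name *frequency-adjusted Q-learning*, and Wunder et al. (2010) classify $\varepsilon$-greedy dynamics in $2\times2$ games. We compare below with the closest payoff-based methods.

**Comparison with decentralized Q-learning (Sayin et al., 2021).** This is the closest work. It uses the same clipped, normalized step size as ours, but its target contains a separate value estimate whose learning rate is asymptotically negligible. Its results are asymptotic, use smoothed best responses, and assume reachability. We remove the second timescale, cover $\varepsilon$-greedy play, give a rate, and drop reachability in the Boltzmann case. The recent dynamics of Donmez et al. (2026) also retain a slow critic, and converge to approximate equilibria.

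**Comparison with actor-critic methods (Wei et al., 2021; Cai et al., 2023; Chen et al., 2023, 2024).** These methods keep a policy and a critic, and need roughly $\eta^{-8}$ or more samples for duality gap $\eta$. They control the policies currently played. We need $\widetilde O(\eta^{-2})$ samples, and control the current value estimates and the *averaged* policies. Some averaging is unavoidable in Theorem 1, since an $\varepsilon$-greedy policy can be nearly pure at all times.

**Comparison with V-learning (Bai et al., 2020; Jin et al., 2021).** V-learning attains a $1/\sqrt T$ rate in episodic games. It combines an adversarial bandit algorithm at each state with a separate value table and bonuses. Our lower bound on the value estimates compares with a fixed minimax policy, as in its analysis and that of Wei et al. (2021).

## 2 Preliminaries

The game has a finite state space $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, and a discount factor $\gamma\in[0,1)$. Write $S=|\mathcal S|$, $A=\max_i|\mathcal A^i|$ and $H=1/(1-\gamma)$. When $(a,b)$ is played at $s$, a reward and a next state are drawn from a fixed joint law. The reward lies in $[-1,1]$ and has mean $r(s,a,b)$, and the next state has law $p(\cdot|s,a,b)$. Player 1 receives the reward $r^1_t$, and Player 2 receives $r^2_t=-r^1_t$.

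Let $V_\star$ be the discounted minimax value, and put $V^1_\star=V_\star$ and $V^2_\star=-V_\star$. Define the matrix
$$Q^s_\star(a,b)=r(s,a,b)+\gamma\sum_{s'}p(s'|s,a,b)V_\star(s').$$
By Shapley (1953), this matrix game has value $V_\star(s)$. Its sets of optimal strategies, $\mathcal X^s_\star$ and $\mathcal Y^s_\star$, make up the stationary Nash equilibria. The duality gap at $s$ is
$$\Delta^s(x,y)=\max_a(Q^s_\star y)(a)-\min_b(x^\top Q^s_\star)(b).$$
If two stationary policies have gap at most $\eta$ at every state, then iterating the Bellman inequality shows that each secures the value up to $H\eta$.

Some of our results use the following assumption. It holds for some $D$ whenever every stationary policy pair induces an irreducible chain.

**Assumption 1.** There is an integer $D$ such that, after any history and under any play, each given state is visited within the next $D$ steps with probability at least $1/2$.

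## 3 Algorithm and Main Results

> **Algorithm 1: Independent Q-learning (Player $i$)**
>
> Start from any table $Q^i_1$ with entries in $[-H,H]$. Write $V^i_t(s)=\max_aQ^i_t(s,a)$.
>
> For $t=1,2,\dots$, let $n$ be the number of visits to $s_t$ so far, including this one.
>
> 1. Choose a distribution $\pi^i_t$, play $a^i_t\sim\pi^i_t$, and observe $r^i_t$ and $s_{t+1}$.
> 2. Update the visited entry:
> $$Q^i_{t+1}(s_t,a^i_t)=Q^i_t(s_t,a^i_t)+\min\Big\{1,\frac{\alpha_n}{\pi^i_t(a^i_t)}\Big\}\Big(r^i_t+\gamma V^i_t(s_{t+1})-Q^i_t(s_t,a^i_t)\Big).$$

The players draw their actions independently given the past. With $q=Q^i_t(s_t,\cdot)$, we consider three exploration rules.

- *$\varepsilon$-greedy:* $\pi(a)=\varepsilon_n+(1-|\mathcal A^i|\varepsilon_n)\sigma(a)$, where $\sigma$ is supported on $\arg\max q$.
- *Boltzmann:* the same formula with $\sigma(a)\propto\exp(q(a)/\tau_n)$.
- *Inverse-gap* (Abe and Long, 1999; Foster and Rakhlin, 2020): $\pi(a)=\tau/(v-q(a))$, where $v>\max q$ makes the probabilities sum to one.

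For the asymptotic results, take $\alpha_n=n^{-\omega}$ with $\omega\in(1/2,1]$. We use the following conditions. The rules and the sequences $\varepsilon_n,\tau_n$ may differ between the players.

- **(E1)** Every action has probability at least $\varepsilon_n$, a deterministic positive sequence with $\sum_n\alpha_n^2/\varepsilon_n<\infty$ and $\alpha_n\le\varepsilon_n$ for large $n$.
- **(E2)** The rule is greedy in the limit: $V^i_t(s_t)-\langle\pi^i_t,Q^i_t(s_t,\cdot)\rangle\to0$ almost surely.
- **(E3)** The rule is Boltzmann, with $\varepsilon_n\le1/(2A)$, $\varepsilon_n\to0$, $\tau_n\downarrow0$ and $\alpha_n=o(\varepsilon_n^2\tau_n)$.

For example, take
$$\alpha_n=1/n,\qquad\varepsilon_n=n^{-1/4}/(2A),\qquad\tau_n=n^{-1/4}.\tag{1}$$
Then $\varepsilon$-greedy exploration satisfies (E1) and (E2), and Boltzmann exploration satisfies all three conditions.

**Theorem 1 (Almost sure convergence).** Let both players run Algorithm 1 with $\alpha_n=n^{-\omega}$ and satisfy (E1). Suppose that either

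(a) Assumption 1 holds and both players satisfy (E2), or

(b) the game is arbitrary and both players satisfy (E3).

Then almost surely, at every state $s$ that is visited infinitely often:

1. $V^i_t(s)\to V^i_\star(s)$ for $i=1,2$.
2. $Q^1_t(s,\cdot)$ converges to the set $\{Q^s_\star y:y\in\mathcal Y^s_\star\}$, and $Q^2_t(s,\cdot)$ to the set $\{-(Q^s_\star)^\top x:x\in\mathcal X^s_\star\}$.
3. The players' empirical action frequencies at $s$ converge to $\mathcal X^s_\star$ and $\mathcal Y^s_\star$.

For the finite-time result we use a constant step size $\alpha$. Let $\bar x^s_t$ be Player 1's running average policy at $s$. It starts anywhere and is updated by $\bar x^s\leftarrow(1-\frac\alpha2)\bar x^s+\frac\alpha2\pi^1_t$ at each visit. Define $\bar y^s_t$ likewise. These averages are outputs only and do not affect play.

**Theorem 2 (Finite-time convergence).** Suppose that Assumption 1 holds. Let both players run Algorithm 1 with $\alpha_n\equiv\alpha\le1/(16AH)$ and inverse-gap exploration with $\tau=\sqrt{H^3\alpha/A}$. Fix $T$ and $\delta\in(0,1)$, and let $\iota=\ln\frac{10SAT}{\alpha\delta}$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
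$$|V^i_t(s)-V^i_\star(s)|+\Delta^s(\bar x^s_t,\bar y^s_t)\le C\iota\sqrt{AH^5\alpha}$$
for all $i$, all $s$, and all $t$ with $CDH\iota^2/\alpha\le t\le T$.

Taking $\alpha=\widetilde\Theta(\eta^2/(AH^5))$ gives error $\eta$ after $\widetilde O(DAH^6/\eta^2)$ steps of one trajectory. This is linear in the number of actions. The exponent of $\eta$ is optimal, since the problem includes estimating the mean of a random reward.

### 3.1 The Role of the Normalization

The textbook step size is $1/N(s,a)$, where $N(s,a)$ counts the player's uses of $a$ at $s$. For a fixed policy this is close to $\alpha_n/\pi(a)$ with $\alpha_n=1/n$. In self-play, however, the two behave very differently.

**Theorem 3 (Failure of visit-count step sizes).** Consider matching pennies: one state, $\gamma=0$, rewards $\pm1$, and $V_\star=0$. Let both players use the step size $1/N(s,a)$ and always give both actions positive probability. Suppose that for some $c\in(0,1)$ and all $t$ beyond a fixed time, an action whose Q-value is more than $t^{-c}$ below the other has probability at most $t^{-c}$.

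Then for every $p<1$, with positive probability the following holds for all large $t$. Player 1 has won at least a fraction $p$ of the rounds, and both entries of $Q^1_t$ are at least $2p-1$.

The $\varepsilon$-greedy and Boltzmann rules with the schedule (1) satisfy these hypotheses with $c=1/5$. So the same exploration rules succeed under one step size and fail under the other.

### 3.2 Rationality and Safety

Algorithm 1 is also rational in the sense of Bowling and Veloso (2001), and it retains a guarantee against arbitrary opponents.

**Theorem 4.** Let Player 1 run Algorithm 1 with $\alpha_n=n^{-\omega}$ and satisfy (E1).

1. Suppose that Player 2 is stationary, and that Player 1 satisfies either (E3), or (E2) in a game obeying Assumption 1. Then almost surely $Q^1_t$ converges to the best-response Q-function at every state visited infinitely often.
2. Suppose that $\omega<1$ and (E3) holds. Against any opponent, in any game, almost surely
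$$\sum_{t\le T}r^1_t\ \ge\ (1-\gamma)\sum_{t\le T}\Big(V_\star(s_t)+|V^1_t(s_t)-V_\star(s_t)|\Big)-o(T).$$

The term $(1-\gamma)\sum_tV_\star(s_t)$ is what a minimax policy secures, up to $o(T)$. Part 2 also covers two Boltzmann learners with *unrelated* exponents $\omega<1$. Adding their two inequalities gives $\frac1T\sum_{t\le T}|V^i_t(s_t)-V^i_\star(s_t)|\to0$.

## 4 Analysis Overview

**Review for matrix games.** For a matrix $R$, the idealized dynamics of the two tables are $\dot q=Ry-q$ and $\dot q'=-R^\top x-q'$, where $x$ and $y$ are greedy. Hence
$$\frac{d}{d\theta}\max q=x^\top Ry-\max q.$$
The payoff term cancels when we add Player 2's equation, so $\max q+\max q'$ decays exponentially. This is the classical argument for continuous-time fictitious play (Harris, 1998; Hofbauer and Sorin, 2006).

**Overview of our proofs.** In a Markov game, the players face two different matrices that move as fast as the tables. Differentiating the duality gap of the current stage game would produce a term for this movement, which a slow critic keeps small. We avoid the term altogether. The table is an average of past targets, and it is not re-evaluated when the matrix changes.

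**Step 1 (Appendix B): Lower bounding each estimate.** The normalization makes all entries of $Q^1(s,\cdot)$ move at the same expected speed. For a fixed $x_\star\in\mathcal X^s_\star$, the quantity $\langle x_\star,Q^1(s,\cdot)\rangle$ therefore averages the targets that $x_\star$ would have received. So underestimation contracts by a factor $\gamma$, whatever the opponent does.

**Step 2 (Appendix C): Upper bounding the sum.** As in Sayin et al. (2021, 2022) and Chen et al. (2023), we track $W=V^1+V^2$. The calculation above shows that each maximum behaves as a running average of that player's targets. The rewards cancel, leaving $\dot W(s)\le\gamma\max_{s'}W(s')-W(s)$.

**Combining the steps (Appendix D).** We obtain $V^1\ge V_\star-o(1)$, $V^2\ge-V_\star-o(1)$ and $V^1+V^2\le o(1)$, so both estimates converge. Each table then records the payoffs against the opponent's average policy. Its maximum is the value, so that average is optimal.

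**Obtaining the finite-time bound (Appendix E).** Rarely played actions have noisy entries. Under inverse-gap exploration, however, the variance in Step 1 is bounded in terms of the current error. It can therefore be absorbed by weakening the contraction from $\gamma$ to $(1+\gamma)/2$.

## 5 Conclusion and Future Directions

Independent Q-learning with normalized steps solves zero-sum Markov games without a separate critic, while visit-count steps can fail in matching pennies. Theorem 3 concerns decaying exploration, and we do not settle unnormalized learning with a fixed exploration rate. Other open questions are the best dependence on $H$, rates for $\varepsilon$-greedy play, and pointwise convergence with unequal learning rates.

## Appendix A. Notation and Auxiliary Lemmas

Each update is a convex combination of numbers in $[-H,H]$. So the tables stay in $[-H,H]$, and temporal-difference errors are at most $2H$ in absolute value. We state one-player claims for Player 1. They hold symmetrically for Player 2.

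Write $W_t=V^1_t+V^2_t$, and let $\mathcal S_\infty$ be the set of states visited infinitely often. Fix a state $s$, and let $t(n)$ be the time of its $n$-th visit. At that visit:

- $x_n,y_n$ are the two policies, and $q_n=Q^1_{t(n)}(s,\cdot)$, $q'_n=Q^2_{t(n)}(s,\cdot)$.
- $a_n$ and $e_n$ are Player 1's action and temporal-difference error.
- $\mathbb E_n$ conditions on everything before the actions are drawn.

Define
$$R_n(a,b)=r(s,a,b)+\gamma\sum_{s'}p(s'|s,a,b)V^1_{t(n)}(s'),$$
and define $R'_n$ in the same way from $-r$ and $V^2$. Then
$$(R_n+R'_n)(a,b)=\gamma\sum_{s'}p(s'|s,a,b)W_{t(n)}(s').\tag{2}$$
Finally, let
$$\xi_n(a)=\frac{\mathbb 1[a_n=a]\,e_n}{x_n(a)}-(R_ny_n-q_n)(a),$$
with $\xi_n=0$ if there is no $n$-th visit.

**Lemma 5.** We have $\mathbb E_n\xi_n=0$, and for every distribution $u$ on $\mathcal A^1$,
$$\mathbb E_n\langle u,\xi_n\rangle^2\le4H^2\sum_a\frac{u(a)}{x_n(a)},\qquad|\langle u,\xi_n\rangle|\le\frac{4H}{\min_ax_n(a)}.$$
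If $\alpha_n\le\min_ax_n(a)$, then
$$q_{n+1}=(1-\alpha_n)q_n+\alpha_n(R_ny_n+\xi_n).\tag{3}$$
Under (E1), equation (3) holds for large $n$, and $\sum_n\alpha_n\xi_n$ converges almost surely.

*Proof.* The two actions are conditionally independent, so $\mathbb E_n[\mathbb 1[a_n=a]e_n]=x_n(a)(R_ny_n-q_n)(a)$. Thus $\langle u,\xi_n\rangle$ is the centered version of $u(a_n)e_n/x_n(a_n)$, which gives both bounds. Equation (3) is the update without clipping. Under (E1), each coordinate of $\sum_n\alpha_n\xi_n$ is a martingale with total variance at most $4H^2\sum_n\alpha_n^2/\varepsilon_n<\infty$. ∎

**Lemma 6.** Suppose that $\alpha_n\in(0,1]$, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n\zeta_n$ converges. If $z_{n+1}\le(1-\alpha_n)z_n+\alpha_n(c_n+\zeta_n)$ for large $n$, then $\limsup z_n\le\limsup c_n$.

*Proof.* Let $h_n=\sum_{k\ge n}\alpha_k\zeta_k\to0$. Then
$$z_{n+1}+h_{n+1}\le(1-\alpha_n)(z_n+h_n)+\alpha_n(c_n+h_n).$$
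Unroll this from a large index, and use $\prod_n(1-\alpha_n)=0$. ∎

**Lemma 7 (Freedman's inequality; see Beygelzimer et al., 2011).** Fix $n$ and $\lambda>0$. If $Z_1,\dots,Z_n$ are martingale differences with $Z_k\le1/\lambda$, then with probability at least $1-e^{-\iota}$,
$$\sum_kZ_k\le\lambda\sum_k\mathbb E_kZ_k^2+\iota/\lambda.$$

**Lemma 8.** Under Assumption 1, the probability that $s$ is visited fewer than $m/4$ times in $(t,t+Dm]$ is at most $e^{-m/8}$.

*Proof.* Each of the $m$ blocks of length $D$ contains a visit with conditional probability at least $1/2$. Apply the Azuma–Hoeffding inequality. ∎

## Appendix B. Proof for Step 1: Lower Bounding Each Estimate

For $s\in\mathcal S_\infty$, define
$$p_n=\max_a\sum_by_n(b)\sum_{s'\notin\mathcal S_\infty}p(s'|s,a,b).$$

**Lemma 9.** Suppose that Player 1 satisfies (E1). Against any opponent, almost surely, every $s\in\mathcal S_\infty$ satisfies
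$$\sum_n\alpha_np_n<\infty\qquad\text{and}\qquad\liminf_tV^1_t(s)\ge V_\star(s).$$

*Proof.* Apply the conditional Borel–Cantelli lemma to each pair $(s,s')$. If the transition $s\to s'$ occurs finitely often, its conditional probabilities are summable. The conditional probabilities of the transitions from $s$ to states outside $\mathcal S_\infty$ add up to at least $\varepsilon_np_n$. Since $\alpha_n\le\varepsilon_n$ for large $n$, the first claim follows.

Let $d=\limsup_t\max_{s'\in\mathcal S_\infty}(V_\star(s')-V^1_t(s'))_+$. Fix $s\in\mathcal S_\infty$ and $x_\star\in\mathcal X^s_\star$. Since $x_\star^\top Q^s_\star y_n\ge V_\star(s)$,
$$x_\star^\top R_ny_n\ge V_\star(s)-\gamma d-2Hp_n-o(1).$$
By (3), Lemma 6 applies to $z_n=V_\star(s)-\langle x_\star,q_n\rangle$ with $\zeta_n=2Hp_n-\langle x_\star,\xi_n\rangle$. It gives $\limsup z_n\le\gamma d$. As $\max q_n\ge\langle x_\star,q_n\rangle$, taking the maximum over $s$ yields $d\le\gamma d$. Hence $d=0$. ∎

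## Appendix C. Proof for Step 2: Upper Bounding the Sum

For Boltzmann exploration, we use the exponential-weights potential (Auer et al., 2002)
$$\Phi_n=\tau_n\ln\sum_ae^{q_n(a)/\tau_n}.$$
It satisfies $\max q_n\le\Phi_n\le\max q_n+\tau_n\ln A$.

**Lemma 10.** Under (E1) and (E3), against any opponent and for large $n$,
$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n\big(x_n^\top R_ny_n+\zeta_n+o(1)\big),\tag{4}$$
where $\zeta_n$ is a martingale difference with $|\zeta_n|\le6H$.

*Proof.* The function $\tau\ln\sum_ae^{q(a)/\tau}$ is nondecreasing in $\tau$. Its gradient in $q$ is the softmax distribution $\sigma$, and its second derivative along a coordinate is at most $1/(4\tau)$. One coordinate of $q_n$ moves, by at most $2H\alpha_n/\varepsilon_n$. Hence
$$\Phi_{n+1}\le\Phi_n+\alpha_n\langle\sigma_n,R_ny_n-q_n+\xi_n\rangle+\frac{H^2\alpha_n^2}{2\varepsilon_n^2\tau_n}.$$
The last term is $o(\alpha_n)$. Also $\langle\sigma_n,q_n\rangle\ge\Phi_n-\tau_n\ln A$ and $\|\sigma_n-x_n\|_1\le2A\varepsilon_n$. This proves (4) with $\zeta_n=\langle\sigma_n,\xi_n\rangle$. The bound on $\zeta_n$ follows from $\sigma_n\le2x_n$. ∎

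**Lemma 11.** Under the hypotheses of Theorem 1, almost surely $\limsup_tW_t(s)\le0$ for all $s\in\mathcal S_\infty$.

*Proof.* Let $w_s=\limsup_tW_t(s)$ and $w=\max\{0,\max_{s\in\mathcal S_\infty}w_s\}$. It suffices to show that $w_s\le\gamma w$ for each $s\in\mathcal S_\infty$.

**Case (b).** By (2), $x_n^\top(R_n+R'_n)y_n\le\gamma w+2Hp_n+o(1)$. Add (4) for the two players. The series $\sum_n\alpha_n\zeta_n$ converge because $\sum_n\alpha_n^2<\infty$, and $\sum_n\alpha_np_n<\infty$ by Lemma 9. Lemma 6 now gives $w_s\le\gamma w$.

**Case (a).** We pass to a continuous-time limit, as in Benaïm et al. (2005). Let $\theta_n=\sum_{k<n}\alpha_k$.

*All tables move at bounded speed on the clock of $s$.* Sum Lemma 8 over $t$ and $m\ge\sqrt t$, and apply the Borel–Cantelli lemma. Almost surely, for all large $t$ and all $u\ge0$, every state is visited at least $u/(4D)-\sqrt t$ times in $(t,t+u]$. So all visit counts grow linearly, and $t(m)-t(n)=O(m-n+\sqrt n)$ for $m\ge n$.

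Suppose that $0\le\theta_m-\theta_n\le2$. Then $m=O(n)$, so $(m-n)n^{-\omega}=O(\theta_m-\theta_n)$. Every value of $\alpha$ used at any state after time $t(n)$ is $O(n^{-\omega})$. Apply (3) at each state. The noise series converge, and $\sqrt n\,n^{-\omega}\to0$. Therefore, for some finite $K$,
$$\|Q^i_{t(m)}-Q^i_{t(n)}\|_\infty\le K(\theta_m-\theta_n)+o(1)\tag{5}$$
as $n\to\infty$, uniformly over such $m$.

*Passing to the limit.* Choose $n_j\to\infty$ with $W_{t(n_j)}(s)\to w_s$. For each $j$, view the tables and policies as step functions of $\theta\in[-1,0]$, using index $n$ when $\theta_n\le\theta_{n_j}+\theta<\theta_{n+1}$.

By (5) and the Arzelà–Ascoli argument, the tables converge uniformly to Lipschitz functions along a subsequence. Hence so do $R$ and $R'$. Along a further subsequence, the policies converge weakly in $L^2$ to functions $x(\theta),y(\theta)$ with values in the simplices.

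Sum (3) over an interval and take the limit. The noise vanishes, and each product pairs a uniformly convergent factor with a weakly convergent one. Thus, almost everywhere,
$$\dot q=Ry-q,\qquad\dot q'=(R')^\top x-q'.$$
In the same way, (E2) gives $\int_{-1}^0(\max q-\langle x,q\rangle)\,d\theta=0$. So $x(\theta)$ is supported on $\arg\max q(\theta)$ almost everywhere, and likewise for $y$ and $q'$.

*Contraction.* Take an interior point where $q$ and $\max q$ are differentiable. If $a$ is a maximizer there, the nonnegative function $\max q-q(a)$ vanishes, so its derivative is zero. Averaging over $a\sim x$ gives, almost everywhere,
$$\frac d{d\theta}\max q=\langle x,\dot q\rangle=x^\top Ry-\max q.$$
Let $W=\max q+\max q'$. By (2), all entries of $R+R'$ are at most $\gamma w$, so $\dot W\le\gamma w-W$. Since $W(0)=w_s$ and $W(-1)\le w_s$,
$$w_s\le e^{-1}w_s+(1-e^{-1})\gamma w.$$
Hence $w_s\le\gamma w$. ∎

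## Appendix D. Combining the Steps

*Proof of Theorem 1.* Part 1 follows from Lemma 9 for both players and Lemma 11.

For part 2, fix $s\in\mathcal S_\infty$. Define $\hat y_1=y_1$ and $\hat y_{n+1}=(1-\alpha_n)\hat y_n+\alpha_ny_n$. By part 1, $\|(R_n-Q^s_\star)y_n\|_\infty\le2Hp_n+o(1)$. Using (3), apply Lemma 6 to each coordinate of $\pm(q_n-Q^s_\star\hat y_n)$. This gives $q_n-Q^s_\star\hat y_n\to0$. Hence $\max_a(Q^s_\star\hat y_n)(a)\to V_\star(s)$, so every limit point of $\hat y_n$ lies in $\mathcal Y^s_\star$. This proves part 2.

For part 3, summation by parts and $\alpha_1=1$ give
$$\sum_{n\le N}y_n=\frac{\hat y_{N+1}}{\alpha_N}+\sum_{n=2}^N\Big(1-\frac1{\alpha_n}+\frac1{\alpha_{n-1}}\Big)\hat y_n.$$
The coefficients add up to $N$, and those in parentheses lie in $[0,1]$. Since $\mathcal Y^s_\star$ is convex, $\frac1N\sum_{n\le N}y_n$ converges to it. By the martingale strong law, so do the empirical frequencies. The claims with the players exchanged are symmetric. ∎

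## Appendix E. Analysis of Sample Complexity

We prove Theorem 2. Put
$$\kappa=A\tau=H^3\alpha/\tau=\sqrt{AH^3\alpha}.$$
The condition $\alpha\le1/(16AH)$ and the definition of $\iota$ give
$$4H\alpha\le\kappa\le H,\qquad H\alpha/\tau\le\tfrac14,\qquad4He^{-\iota}\le\kappa,\qquad\iota\ge\max\{1,\ln(3H/\tau)\}.$$

Let $v_n$ be the normalizer of $x_n$. The most likely action has probability at least $1/A$, so $v_n\le\max q_n+\kappa$. Thus $1/x_n(a)\le3H/\tau$, and clipping never occurs. Lemma 5 becomes
$$\mathbb E_n\langle u,\xi_n\rangle^2\le\frac{4H^2}\tau\big(v_n-\langle u,q_n\rangle\big),\qquad|\langle u,\xi_n\rangle|\le\frac{12H^2}\tau.\tag{6}$$

Fix optimal strategies $x^s_\star,y^s_\star$ at each state. Define
$$z^1_t(s)=V_\star(s)-\langle x^s_\star,Q^1_t(s,\cdot)\rangle,\qquad z^2_t(s)=-V_\star(s)-\langle y^s_\star,Q^2_t(s,\cdot)\rangle,$$
$$E_t=\max_s\max\{0,W_t(s),z^1_t(s),z^2_t(s)\}\le2H.$$
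We have $V^i_\star-V^i_t\le z^i_t$, and the two errors $V^i_t-V^i_\star$ add up to $W_t$. Hence
$$-E_t\le V^i_t(s)-V^i_\star(s)\le2E_t.\tag{7}$$

Below, we apply Lemma 7 at most $A+2$ times for each player, state and $n\le T$. We apply Lemma 8 at most $ST$ times. Each application fails with probability at most $e^{-\iota}$, so all succeed with probability at least $1-\delta$. We work on that event.

Let $\alpha^k_n=\alpha(1-\alpha)^{n-k}$ and $\rho=1-\frac1{2H}$.

**Lemma 12.** After $n\le T$ updates at $s$, each of $W(s)$, $z^1(s)$ and $z^2(s)$ is at most
$$4H(1-\alpha)^n+\rho\sum_{k\le n}\alpha^k_nE_{t(k)}+25\kappa\iota.$$

*Proof.* **Bounding $W$.** We use the log-barrier potential
$$\Psi(q)=\min_{v>\max q}\Big\{v-\tau\sum_a\ln\frac{v-q(a)}\tau\Big\}.$$
For $q=q_k$, the minimizer is $v_k$. So $\Psi(q_k)=v_k+\tau\sum_a\ln x_k(a)$, and
$$\max q_k-\kappa\iota\le\Psi(q_k)\le v_k\le2H.$$

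The update multiplies $v_k-q(a_k)$ by $1-\alpha e_k/\tau$, where $|\alpha e_k/\tau|\le1/2$. Use $v=v_k$ in the definition of $\Psi(q_{k+1})$. Since $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$,
$$\Psi(q_{k+1})\le\Psi(q_k)-\tau\ln(1-\alpha e_k/\tau)\le\Psi(q_k)+\alpha e_k+4\alpha\kappa.$$
Let $g_k=v_k-q_k(a_k)=\tau/x_k(a_k)$ and $t=t(k)$. As $v_k\ge\Psi(q_k)$,
$$\Psi(q_{k+1})\le(1-\alpha)\Psi(q_k)+\alpha\big(r^1_t+\gamma V^1_t(s_{t+1})+g_k+4\kappa\big).\tag{8}$$

We have $0\le g_k\le3H$ and $\mathbb E_kg_k\le\kappa$. Lemma 7, with $Z_k=\alpha^k_n(g_k-\mathbb E_kg_k)$ and $\lambda=1/(3H\alpha)$, gives $\sum_k\alpha^k_ng_k\le2\kappa+\kappa\iota$. Now add (8) for the two players, so that the rewards cancel. Unrolling gives
$$W(s)\le4H(1-\alpha)^n+\gamma\sum_k\alpha^k_nE_{t(k)}+12\kappa+4\kappa\iota.$$

**Bounding $z^1$.** By (7), $(x^s_\star)^\top R_ky_k\ge V_\star(s)-\gamma E_{t(k)}$. Unrolling (3) gives
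$$z^1(s)\le2H(1-\alpha)^n+\gamma\sum_k\alpha^k_nE_{t(k)}-\sum_k\alpha^k_n\langle x^s_\star,\xi_k\rangle.$$
Also $v_k-\langle x^s_\star,q_k\rangle\le\kappa+3E_{t(k)}$, by (7) and the definition of $E_t$. Apply Lemma 7 and (6) with $\lambda=\tau/(24H^3\alpha)=1/(24\kappa)$:
$$-\sum_k\alpha^k_n\langle x^s_\star,\xi_k\rangle\le\frac1{6H}\sum_k\alpha^k_n(\kappa+3E_{t(k)})+24\kappa\iota.$$
The claim follows because $\gamma+\frac1{2H}=\rho$. The bound on $z^2$ is symmetric. ∎

*Proof of Theorem 2.* **Values.** Let $m=\lceil\iota/\alpha\rceil$ and $L=4Dm$. By Lemma 8, every interval $(jL,(j+1)L]$ with $0\le j<T$ contains at least $m$ visits to every state.

Let $B_j=\max_{jL<t\le T}E_t$. If $t>(j+1)L$, the last $m$ visits to each state before $t$ occur after time $jL$. In Lemma 12, the earlier visits and the initial term have total weight $(1-\alpha)^m\le e^{-\iota}$. Hence
$$B_{j+1}\le\rho B_j+26\kappa\iota.$$
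With $J=\lceil2H\iota\rceil$, this gives
$$E_t\le2He^{-\iota}+52H\kappa\iota\le53H\kappa\iota\qquad\text{for }JL<t\le T.\tag{9}$$
Together with (7), this proves the bound on the values.

**Policies.** Fix $s$, an action $a$, and $t$ with $(J+2)L<t\le T$. Let $n$ be the number of visits to $s$ before $t$, and let $u_k=\frac\alpha2(1-\frac\alpha2)^{n-k}$. By (3), $R_ky_k+\xi_k=q_k+(q_{k+1}-q_k)/\alpha$. Summation by parts gives
$$\sum_{k\le n}u_k(R_ky_k+\xi_k)=\frac12q_{n+1}+\frac12\sum_{k\le n}u_kq_k-\frac12\Big(1-\frac\alpha2\Big)^nq_1.$$
Lemma 7 and (6), with $\lambda=\tau/(6H^2\alpha)$, give
$$-\sum_ku_k\xi_k(a)\le\frac12\sum_ku_k\big(v_k-q_k(a)\big)+6\kappa\iota.$$
Combining the two displays cancels the terms $q_k(a)$:
$$\sum_ku_k(R_ky_k)(a)\le\frac12V^1_t(s)+\frac12\sum_ku_kv_k+H\Big(1-\frac\alpha2\Big)^n+6\kappa\iota.$$

The last $2m$ visits occur after time $JL$. For them, (7) and (9) give $v_k\le V_\star(s)+O(H\kappa\iota)$ and $R_k\ge Q^s_\star-O(H\kappa\iota)$ entrywise. The earlier visits and the initial value of $\bar y^s$ have total weight $(1-\alpha/2)^{2m}\le e^{-\iota}$, so they contribute $O(\kappa)$. Therefore
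$$(Q^s_\star\bar y^s_t)(a)\le V_\star(s)+O(H\kappa\iota).$$
Adding the symmetric bound for $\bar x^s_t$ bounds the duality gap. Finally, $H\kappa=\sqrt{AH^5\alpha}$ and $(J+2)L=O(DH\iota^2/\alpha)$. ∎

## Appendix F. Analysis of Visit-count Step Sizes

The mechanism is that a nearly greedy learner rarely revises its lower estimate, as in the hot stove effect of Denrell and March (2001).

*Proof of Theorem 3.* Number the outcomes HH, HT, TT, TH as $0,1,2,3$ modulo 4. Player 1 wins the even outcomes. Each of the four actions is consistent with two outcomes $k$ and $k+1$, and its owner wins at $k$. Call this action $k$. Player 1 owns actions 0 and 2, and Player 2 owns actions 1 and 3.

Let $N_k$ count outcome $k$, and let $d_k=\ln(N_k/N_{k+1})$, so that $\sum_kd_k=0$. The Q-values are sample means, so action $k$ has Q-value $\tanh(d_k/2)$. Outcome $k$ raises $d_k$ and lowers $d_{k-1}$, both by $\ln(1+1/N_k)$. Define
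$$X=d_0-d_2,\qquad Y=d_1-d_3,\qquad\mu_1=\min(d_0,d_2),\qquad\mu_2=\min(d_1,d_3).$$
Then $|X|+|Y|=-2(\mu_1+\mu_2)$. Checking the four outcomes shows two facts:

- When Player 2 is greedy, $X$ moves in the direction $-\operatorname{sign}Y$, whatever Player 1 does.
- When Player 1 is greedy, $Y$ moves in the direction $\operatorname{sign}X$, whatever Player 2 does.

Choose $K$ with $e^{K-1}/(1+e^{K-1})\ge p$, and consider the region
$$G=\{|\mu_1-K|\le1,\ |\mu_2+K+3|\le1\}.$$
In $G$, each action of Player 1 has won at least a fraction $p$ of its rounds. So it suffices to stay in $G$ forever with positive probability. Every finite sequence of outcomes has positive probability. We may therefore start at an arbitrarily large time $t_0$ with $d$ within $1/2$ of $(K,-K-3,K,-K+3)$ in each coordinate.

From now on, consider only the rounds up to and including the one that first leaves $G$. Constants may depend on $K$ and $c$. In $G$, we have $|X|+|Y|\ge2$ and all $d_k$ are bounded. Hence $N_k=\Theta(t)$, and every increment has size $\Theta(1/t)$.

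Split time into blocks $[u,(1+b)u)$, with $b>0$ so small that $X$ and $Y$ move by less than $1/2$ within a block. Fix a block, and let $\ell=C'u^{-c}$. Choose $C'$ so that $\ell$ exceeds every increment, and so that a difference above $\ell$ between two $d_k$ implies a difference above $u^{-c}$ between their Q-values. For large $t_0$, we have $\ell<1/2$.

Call a round *exploratory* if Player 1 plays its worse action while $|X|>\ell$, or Player 2 does so while $|Y|>\ell$. The number $Z$ of exploratory rounds in the block satisfies $\mathbb EZ=O(u^{1-c})$.

The value $\mu_1$ can change only in exploratory rounds and in rounds with $|X|\le\ell$. If a round of the latter kind occurs, then $|Y|\ge1$ with a constant sign throughout the block. So $X$ moves in one fixed direction, by $\Omega(1/u)$, in every non-exploratory round. It moves back by $O(1/u)$ at most in each exploratory round. Between the first and the last round with $|X|\le\ell$, its net movement is at most $2\ell$. There are therefore $O(\ell u+Z)$ such rounds.

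Thus the expected total variation of $\mu_1$ in the block is $O(\ell+\mathbb EZ/u)=O(u^{-c})$. The same holds for $\mu_2$. The blocks grow geometrically, so the expected total variation over all blocks is $O(t_0^{-c})$. Leaving $G$ requires variation at least $1/2$. By Markov's inequality, this has probability less than $1/2$ for large $t_0$. ∎

## Appendix G. Analysis of Rationality and Safety

*Proof of Theorem 4.* For part 1, we use the reduction of Wei et al. (2021). Absorb the stationary opponent into the law of the reward and next state. This gives a game in which Player 2 has one action, and which inherits Assumption 1 when the original game satisfies it. Such a player can be regarded as running Algorithm 1 under (E1)–(E3) whenever Player 1 satisfies the corresponding conditions. In the new game, $Q_\star$ is the best-response Q-function, so part 2 of Theorem 1 applies.

For part 2, inequality (4) and $\Phi_n\ge\max q_n$ give
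$$\frac{\Phi_{n+1}-\Phi_n}{\alpha_n}\le x_n^\top R_ny_n-V^1_{t(n)}(s)+\zeta_n+o(1).$$
The potentials are bounded and $1/\alpha_n$ is increasing. By summation by parts, the left side sums over $N$ visits to $O(N^\omega)=o(N)$. With $t=t(n)$, we also have $x_n^\top R_ny_n=\mathbb E_n[r^1_t+\gamma V^1_t(s_{t+1})]$. Sum over all states and apply the strong law for bounded martingale differences:
$$\sum_{t\le T}\big(r^1_t+\gamma V^1_t(s_{t+1})-V^1_t(s_t)\big)\ge-o(T).$$
Each update has size at most $2H\alpha_n/\varepsilon_n\to0$, so $V^1_t(s_{t+1})=V^1_{t+1}(s_{t+1})+o(1)$. Shifting the index gives
$$\sum_{t\le T}r^1_t\ge(1-\gamma)\sum_{t\le T}V^1_t(s_t)-o(T).$$
Finally, $s_t\in\mathcal S_\infty$ for large $t$. By Lemma 9,
$$V^1_t(s_t)\ge V_\star(s_t)+|V^1_t(s_t)-V_\star(s_t)|-o(1),$$
which completes the proof. ∎
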